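# Convergence of Decentralized Diffusion Models with Arbitrary Routers via Deferred Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized diffusion model draws one expert from a router at every denoising step. The existing total-variation guarantee for this sampler adds a learning term $\mathcal L$ to an $O(d\log^2N/N)$ discretization error, where $d$ is the dimension and $N$ the number of steps. This term charges expert errors and router errors separately. We show that neither has to be small. Suppose the experts' noise predictions differ by $O(\sqrt d)$, which clipping enforces up to a logarithm. Then the error beyond initialization is at most
$$\varepsilon_{\rm ens}+O\!\left(\frac{d\log^2N}{N}\right)\min\{1+\sqrt{\mathcal L},\,d^{1/4}\},$$
where $\varepsilon_{\rm ens}\le2\mathcal L$ is the denoising error of the router-weighted average of the experts. Every router therefore attains the ensemble's guarantee at rate $\widetilde O(d^{5/4}/N)$, using one expert per step. No smoothness of the data, experts, or router is assumed. Matching lower bounds show that both $\sqrt{\mathcal L}$ and $d^{1/4}$ are necessary, already with two experts.

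## 1 Introduction

Denoising diffusion probabilistic models (DDPMs) turn noise into data through a sequence of Gaussian updates (Ho et al., 2020). Decentralized models replace the single denoiser by several experts and a router (McAllister et al., 2025). A sampler may average all expert predictions, or it may draw one expert per step. The second option saves network evaluations but injects extra, state-dependent randomness.

For a single denoiser, first-order convergence is well understood. After the nearly dimension-linear analysis of Benton et al. (2024), Li & Yan (2025) obtained $\widetilde O(d/N)$ in total variation (TV). Jiao et al. (2025) proved the corresponding KL rate, and Aghapour & Bayraktar (2026) replaced dimension by mutual information.

For routed samplers, Tang et al. (2026) give Wasserstein bounds for ODE steps. The closest result to ours is the Joint-Space Gaussian Cancellation (JGC) theorem of Anonymous (2026, Theorem 3.2). It keeps the $\widetilde O(d/N)$ rate by comparing each expert with its class denoiser and the router with the Bayes classifier. The resulting learning term cannot detect cancellation among these errors, and it persists as $N$ grows.

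This leaves a basic question: *If only the averaged prediction is accurate, how many steps does routing need?* Existing work on randomized predictions does not settle it. Vardanyan & Dalalyan (2026) bound the effect of centered score noise on DDIM at order $\widetilde O(N^{-1/2})$, in Wasserstein distance and under a posterior-covariance condition. First-order Wasserstein bounds are known for noisy-gradient Langevin methods with smooth, strongly log-concave targets (Paulin & Whalley, 2026; Xiong & Rao, 2026).

We answer the question in TV for all data with a finite second moment. Our method, *deferred correction*, lets the random effects of expert selection cancel over many steps before removing what remains by a change of measure.

**Our contributions.**

- **Convergence without an additive routing error.** Theorem 3.1 replaces the JGC learning term by the ensemble error. The old term survives only as a capped factor in the $1/N$ discretization error.
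- **The sharp price of drawing one expert.** Theorem 3.3 matches this bound up to logarithms. Routing can require order $d^{5/4}$ steps on instances where averaging the same experts requires only order $d$.

**Table 1: Guarantees for per-step routed DDPM.** Initialization is omitted. The last three rows concern experts with spread $V=\widetilde O(d)$, defined in (3).

| Analysis | Learning term | Discretization term |
|---|---|---|
| JGC, Theorem 3.2 | $\mathcal L$ | $\widetilde O(d/N)$ |
| Theorem 3.1, $\mathcal L\le1$ | $\varepsilon_{\rm ens}\le2\mathcal L$ | $\widetilde O(d/N)$ |
| Theorem 3.1, any $\mathcal L$ | $\varepsilon_{\rm ens}$ | $\widetilde O(d^{5/4}/N)$ |
| Theorem 3.3, lower bound | $\varepsilon_{\rm ens}=0$ | $\Omega(\min\{1,d^{5/4}/N\})$ |

The proof builds on several earlier ideas. We absorb centered noise into a Gaussian as in the Langevin papers above, using a martingale embedding in the spirit of Eldan et al. (2020). Gradual correction through an auxiliary process is the idea of shifted composition (Altschuler & Chewi, 2024), which Zhang et al. (2025) applied to diffusion samplers. Here these tools must work without a Lipschitz score and with errors measured only under the true marginals. Section 3 states the results, Sections 4 and 5 explain the arguments, and the appendices give the full proofs.

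## 2 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants, and $Z$ denotes a standard Gaussian vector independent of all other variables.

### 2.1 Diffusion models and reverse kernels

Let $Y\sim p_d$ in $\mathbb R^d$. For $0\le i\le N$, let $p_i$ be the law of $X_i=\alpha_iY+\sigma_iZ$, where $\alpha_i,\sigma_i>0$ and $\alpha_i^2+\sigma_i^2=1$. The signal-to-noise ratio (SNR) is $\eta_i=\alpha_i^2/\sigma_i^2$, and the exact denoiser is $\bar y(x)=\mathbb E[Y\mid X_i=x]$. We suppress the step index in denoisers and routers.

**Assumption 2.1 (Data and grid).** The data have a finite second moment. For some $H>0$, the grid satisfies $\eta_i=\eta_0e^{-iH/N}$ and $\rho:=e^{H/N}-1\le1$.

Put $\Delta_i=\eta_{i-1}-\eta_i=\rho\eta_i$ and $\ell=1+H+\log(1/\rho)$. Then
$$\rho N\le2H,\qquad N\le e^\ell,\qquad e^{-\ell}\le\rho.\tag{1}$$
If $1\le H=O(\log N)$, then $\rho\ell=O(\log^2N/N)$.

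Given a prediction $\hat y$, the posterior-variance DDPM update can be written as
$$\frac{x_{i-1}}{\sigma_{i-1}}=\frac1{\sqrt{1+\rho}}\left(\frac{x_i}{\sigma_i}+\rho\sqrt{\eta_i}\,\hat y+\sqrt\rho\,Z\right).\tag{2}$$
Sampling starts from $\gamma^d=\mathcal N(0,I_d)$, with initialization error $\mathcal I_N=\mathrm{TV}(p_N,\gamma^d)$.

### 2.2 Decentralized diffusion models

A *routed system* consists, at each step, of Borel experts $y_\theta^1,\dots,y_\theta^L$ and a Borel probability vector $a_\phi$. The sampler draws a fresh label $l\sim a_\phi(x_i)$ and applies (2) with $\hat y=y_\theta^l(x_i)$. Its output law is $q_0$.

Let $y_{\rm ens}=\sum_la_\phi^ly_\theta^l$ and $D_i(x)=\max_{l,j}\|y_\theta^l(x)-y_\theta^j(x)\|$. The *ensemble error* and the *spread* are
$$\varepsilon_{\rm ens}^2=\sum_{i=1}^N\Delta_i\,\mathbb E_{p_i}\|y_{\rm ens}-\bar y\|^2,\qquad V=\max_i\sup_x\eta_iD_i(x)^2.\tag{3}$$
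Thus $\sqrt V$ bounds the distance between any two noise predictions $(x-\alpha_iy_\theta^l)/\sigma_i$. We call a system *unbiased* if $y_{\rm ens}=\bar y$.

**The previous error budget.** Suppose the data carry a class label $J\in\{1,\dots,L\}$. Let $a^l(x)=\mathbb P(J=l\mid X_i=x)$ and $\bar y^l(x)=\mathbb E[Y\mid X_i=x,J=l]$. Define
$$\varepsilon_{\rm dec}^2=\sum_i\Delta_i\,\mathbb E_{p_i}\sum_la^l\|y_\theta^l-\bar y^l\|^2,\qquad \Psi=\sum_i\mathbb E_{p_i}\log\left[1+(e^{\Delta_iD_i^2}-1)\|a_\phi-a\|_1^2\right].$$
The JGC theorem states that
$$\mathrm{TV}(p_0,q_0)\le\mathcal I_N+\frac{d(9H+5)}4\rho+\mathcal L,\qquad\mathcal L:=\sqrt{\tfrac12\varepsilon_{\rm dec}^2+\tfrac12\Psi}.\tag{4}$$
When no class structure is given, we set $\mathcal L=\infty$.

## 3 Discretization Rates without an Additional Routing Error

**Theorem 3.1 (Decentralized DDPM: arbitrary routers).** *Under Assumption 2.1, every routed system with $V<\infty$ satisfies*
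$$\mathrm{TV}(p_0,q_0)\le\mathcal I_N+\varepsilon_{\rm ens}+\underbrace{C\rho\ell\,(d+V)\min\{1+\sqrt{\mathcal L},\,d^{1/4}\}}_{\text{discretization and expert selection}}.\tag{5}$$
*Moreover, $\varepsilon_{\rm ens}\le2\mathcal L$.*

Clipping enforces a bounded spread at negligible cost in $\mathcal L$.

**Corollary 3.2 (Clipped experts).** *Take any routed system, with learning term $\mathcal L$, and project each noise prediction onto the centered ball of radius $\sqrt d+\sqrt{6\ell}$. The clipped system has ensemble error $\varepsilon_{\rm ens}\le2\mathcal L+2\rho$, and its output satisfies*
$$\mathrm{TV}(p_0,q_0)\le\mathcal I_N+\varepsilon_{\rm ens}+C\rho\ell\,(d+\ell)\min\{1+\sqrt{\mathcal L},\,d^{1/4}\}.$$

**Comparison with the JGC bound.** Let $V=O(d)$ and $H\asymp\log N$. Bound (4) is informative only when $\mathcal L<1$. In that range, (5) has the same discretization order and replaces $\mathcal L$ by $\varepsilon_{\rm ens}$, so it implies (4) up to a constant. For larger $\mathcal L$, the last term in (5) is still $O(d^{5/4}\log^2N/N)$.

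The gain is visible even with exact experts. Let $Y$ be uniform on $\{-1,0,1\}$, with one constant expert per atom. Let the router move all posterior probability of the middle atom, in equal parts, to the outer atoms. Then $\mathcal L^2\ge2(\eta_0-\eta_N)/9$ for every $N$, by (20) below, while $\varepsilon_{\rm ens}=0$. For fixed endpoints, (5) gives error $\mathcal I_N+O(\log N/N)$, although one expert is never called.

**Theorem 3.3 (Matching lower bounds).** *There are universal $d_0,\rho_0>0$ such that the following holds on every grid in Assumption 2.1 with $d\ge d_0$, $H\ge1$, and $\rho\le\rho_0$. Each instance below has finitely supported data, two experts selected by a fair coin, $\varepsilon_{\rm ens}=0$, $V\le d$, and $\mathcal I_N\le\sqrt d\,(e^{-H/2}+\eta_N)$.*

*(a) There is an instance with*
$$\mathrm{TV}(p_0,q_0)\ge c\min\{1,\rho d^{5/4}\}-\mathcal I_N.$$

*(b) If $\rho\le\rho_0d^{-4}$, then for each $\mathcal L_0\in[1,\sqrt d]$ there is an instance with $\mathcal L\le C\mathcal L_0$ and*
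$$\mathrm{TV}(p_0,q_0)\ge c\rho d\sqrt{\mathcal L_0}-\mathcal I_N.$$

*On these instances, using $\hat y=y_{\rm ens}$ in (2) gives error at most $\mathcal I_N+\rho d$.*

For spread at most $d$, the last term of (5) is therefore optimal up to the factor $\ell$.

## 4 Error Decomposition and Deferred Correction

### 4.1 From an unbiased reference to a global guarantee

The proof of (4) uses the Bayes mixture as its reference. We allow any unbiased system of bounded spread.

**Theorem 4.1 (Comparison with an unbiased system).** *Under Assumption 2.1, let $Q_i$ be the kernels of an unbiased system with spread at most $V<\infty$. Let $\mathsf C_i(x)$ be the covariance of its selected prediction at input $x$, and set*
$$\mathcal B^2=\rho\sum_i\eta_i^2\,\mathbb E_{p_i}\|\mathsf C_i\|_F^2,\qquad\mathcal S=\rho\left\{\ell(d+V)+(d+\ell)^{1/4}\sqrt{\ell V\mathcal B}\right\}.\tag{6}$$
*For any kernels $P_i$ with transition densities,*
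$$\mathrm{TV}(p_0,\gamma^dP_N\cdots P_1)\le\mathcal I_N+C\mathcal S+\Big(\frac e2\sum_i\mathbb E_{p_i}\mathrm{KL}(Q_i\|P_i)\Big)^{1/2}.\tag{7}$$

To obtain Theorem 3.1, we keep the learned router and shift every learned expert by $\bar y-y_{\rm ens}$. The KL term then contains only the ensemble error.

### 4.2 Correcting selection noise over many steps

Write $\kappa=\rho V$. In units of the injected Gaussian noise, expert selection adds a centered vector of length at most $\sqrt\kappa$. We rewrite the sum of the two noises as an exact Gaussian plus a centered remainder of size $\kappa$. Removing each remainder immediately would cost $\kappa^2$ in relative entropy per step. That gives only the TV rate $\widetilde O(V/\sqrt N)$.

Instead, we keep a running sum of the remainders and remove a fraction $\rho\lambda$ of it at each step. Appendix B bounds the cost by a constant times
$$\underbrace{\lambda\rho^2\mathcal B^2}_{\text{removing the remainders}}+\underbrace{\kappa^2\ell^2(d+\ell)/\lambda}_{\text{evaluating the denoiser at a displaced point}}.$$
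The second term uses the time-integrated squared posterior covariance, which is only linear in $d$. When $V$ and $\mathcal B$ have order $d$, the best $\lambda$ has order $\sqrt d$, up to logarithms. The square root of the resulting cost is $\widetilde O(\rho d^{5/4})$.

### 4.3 Domination transfers true-marginal errors

Closeness of two trajectories says nothing about the values of a Borel network along them. We therefore build one auxiliary trajectory for each step $n$, chosen to meet the sampler exactly at that step. These trajectories share all but their final few corrections. A single stopping time then bounds the sampler's law by $e$ times the true marginal at every step. This domination controls both the KL term in (7) and the probability of stopping.

## 5 Sharpness through Posterior Geometry

Random codebooks are the hard instances in the query lower bound of Xun & Price (2026). In dimension $k$, they can produce a posterior-covariance eigenvalue of order $k$ during a fraction $1/k$ of the time. See Gao & Jiao (2026), who also credit a construction of Wang and Zhang. Gao and Jiao find the exponent $5/4$ for a different quantity, the acceleration of the probability-flow ODE.

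Our instance is a product of $k$ such blocks, with $k\asymp\sqrt d$. With constant probability, some block is in its sensitive phase. The two experts spend their entire disagreement on that block, in opposite directions. A sum of $k$ bounded block statistics then drifts by order $\rho Vk$, while its standard deviation is at most $\sqrt k$. This produces a TV error of order $\rho Vd^{1/4}$. Using fewer, larger blocks gives part (b). Appendix D proves both statements.

## 6 Conclusion

Per-step routing inherits the guarantee of the averaged denoiser, up to a first-order discretization error. Its worst-case size grows from $\widetilde O(d/N)$ for accurate experts and routers to $\widetilde\Theta(d^{5/4}/N)$ for arbitrary unbiased systems of spread $O(d)$. The results concern the positive-noise target $p_0$ and the update (2). They do not improve the single-denoiser rate, and the optimal logarithmic factor remains open.

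# Appendix

## A Probabilistic foundations

Index the steps in sampling order by $k=N-i$, and rescale states to $u=x/\sigma_i$. Put $\tau_k=\eta_{N-k}$ and $r=(1+\rho)^{-1/2}$. With $A=\sqrt{\tau_k}\,Y$, let $\nu_k$ denote both the law and the density of $A+Z$. Conditioning on $A+Z=u$, define
$$m_k(u)=\mathbb E[A\mid u],\qquad\xi=A-m_k(u),\qquad\Sigma_k(u)=\mathbb E[\xi\xi^\top\mid u]=Dm_k(u).$$
The *oracle step* is $u\mapsto r(u+\rho m_k(u)+\sqrt\rho Z)$.

The three lemmas below are versions of known estimates, proved here for completeness. The first uses the change of variables of Li & Yan (2025). The second is a discrete form of the covariance identity used by Benton et al. (2024) and by JGC. The third uses posterior exponential moments, as do Gao & Jiao (2026).

**Lemma A.1 (Weighted domination).** *Let $\psi_k=\frac{\rho^2}2(\operatorname{tr}\Sigma_k+\operatorname{tr}\Sigma_k^2)$. For Borel $f\ge0$,*
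$$\int e^{-\psi_k(u)}\,\mathbb Ef\big(r(u+\rho m_k(u)+\sqrt\rho Z)\big)\,\nu_k(du)\le\int f\,d\nu_{k+1}.$$
*In particular, the oracle step applied to $\nu_k$ has TV error at most $\mathbb E_{\nu_k}\psi_k$.*

*Proof.* The map $\Phi(u)=u+\rho m_k(u)$ is injective, because its Jacobian is $I+\rho\Sigma_k\succeq I$. Let $g$ be the density of $(1+\rho)A+Z$. Bayes' rule and Jensen's inequality give
$$\frac{g(\Phi(u))}{\nu_k(u)}=\mathbb E\left[e^{\rho\langle u-A,\xi\rangle-\rho^2\|\xi\|^2/2}\,\middle|\,u\right]\ge e^{-(\rho+\rho^2/2)\operatorname{tr}\Sigma_k(u)}.$$
Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we obtain $g(\Phi)\det D\Phi\ge e^{-\psi_k}\nu_k$. Hence $\Phi$ pushes $e^{-\psi_k}\nu_k$ to a measure dominated by $g$. Adding $\sqrt\rho Z$ and multiplying by $r$ maps $g$ to $\nu_{k+1}$. The last claim follows from $1-e^{-\psi_k}\le\psi_k$. ∎

**Lemma A.2 (Covariance accumulation).** *Let $\operatorname{mmse}(\tau)=\mathbb E\|Y-\mathbb E[Y\mid\sqrt\tau Y+Z]\|^2$. Then*
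$$\rho\,\mathbb E_{\nu_k}\operatorname{tr}\{\Sigma_k^2(I+\rho\Sigma_k)^{-1}\}\le\tau_k\{\operatorname{mmse}(\tau_k)-\operatorname{mmse}(\tau_{k+1})\}.$$
*The sum over $k<N$ is at most $d(1+H)$.*

*Proof.* Observing $\sqrt\rho A+Z'$ in addition to $A+Z$, with independent Gaussian $Z'$, raises the SNR to $\tau_{k+1}$. Given the first observation, the best affine estimator of $A$ from the second has error
$$\operatorname{tr}\Sigma_k-\rho\operatorname{tr}\{\Sigma_k^2(I+\rho\Sigma_k)^{-1}\}.$$
The mean of this error is at least $\tau_k\operatorname{mmse}(\tau_{k+1})$, which proves the inequality. Summation by parts and $\operatorname{mmse}(\tau)\le d/\tau$ bound the sum by $d+dN\rho/(1+\rho)\le d(1+H)$. ∎

Set $\bar d=d+\ell$, $R=16\sqrt{\bar d}$, and $s_k=1+\|\Sigma_k\|_F$.

**Lemma A.3 (Local stability).** *Suppose $\rho(R^2+1)\le1$. There are Borel sets $\mathcal G_0,\dots,\mathcal G_N$ with*
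$$\nu_k(\mathcal G_k^c)\le e^{-8\ell},\qquad\rho\sum_{k<N}\int_{\mathcal G_k}s_k^2\,d\nu_k\le8d\ell.\tag{8}$$
*For $u\in\mathcal G_k$ and $\|\delta\|\le1/R$, we have $s_k(u)\le R^2+2$ and*
$$\|m_k(u+\delta)-m_k(u)\|\le e\,s_k(u)\|\delta\|,\qquad\psi_k(u+\delta)\le C\rho^2\{d+s_k(u)^2\}.\tag{9}$$

*Proof.* Define
$$\mathcal G_k=\left\{u:\mathbb E\big[\|\xi\|^2e^{\|\xi\|/R}\mathbf 1_{\{\|\xi\|>R\}}\mid u\big]\le1\right\}.$$
Since $\xi=\mathbb E[Z\mid A+Z]-Z$, Cauchy–Schwarz and Jensen give $\mathbb Ee^{\|\xi\|^2/16}\le\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$. For $x>R$, we have $x^2e^{x/R}\le24e^{-R^2/32}e^{x^2/16}$. Markov's inequality now gives the first part of (8).

On $\mathcal G_k$, $\operatorname{tr}\Sigma_k\le R^2+1\le1/\rho$. Thus $s_k^2\le2+4\operatorname{tr}\{\Sigma_k^2(I+\rho\Sigma_k)^{-1}\}$ there. Lemma A.2 and (1) give the second part.

The posterior at $u+\delta$ is the posterior at $u$ tilted by $e^{\langle\delta,\xi\rangle}$. Its normalizer is at least one by Jensen's inequality. Splitting at $\|\xi\|=R$ yields
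$$\Sigma_k(u+\delta)\preceq\mathbb E[\xi\xi^\top e^{\langle\delta,\xi\rangle}\mid u]\preceq e\,\Sigma_k(u)+\mathsf T,\qquad\mathsf T\succeq0,\quad\operatorname{tr}\mathsf T\le1.$$
Hence $\|\Sigma_k(u+\delta)\|_F\le e\,s_k(u)$. Integrating $Dm_k$ along the segment and using $\operatorname{tr}\Sigma\le\sqrt d\|\Sigma\|_F$ proves (9). ∎

## B Proof of the comparison theorem

We prove Theorem 4.1. We may assume $V>0$, since the case $V=0$ follows by letting $V\downarrow0$. We may also assume that $\mathcal S$ is below a small universal constant, since otherwise (7) is trivial. As $\bar d\le2d\ell$, this gives $\kappa=\rho V\le1$ and $\rho(R^2+1)\le1$.

We use two standard bounds for a continuous local martingale $M$ started at zero. If $M$ is vector-valued with $\operatorname{tr}\langle M\rangle_\infty\le v$, then
$$\mathbb P\big(\sup_t\|M_t\|^2>2vx\big)\le2e^{-x}.\tag{10}$$
Indeed, the Hessian of $\cosh(a\|z\|)$ is at most $a^2\cosh(a\|z\|)I$, so $\cosh(a\|M_t\|)e^{-a^2\operatorname{tr}\langle M\rangle_t/2}$ is a supermartingale (compare Pinelis, 1994). If $M$ is scalar and $a>0$, the exponential supermartingale gives
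$$\mathbb P\big(\sup_t\{M_t-\tfrac a2\langle M\rangle_t\}>x/a\big)\le e^{-x}.\tag{11}$$

### B.1 Absorbing expert selection into the Gaussian noise

We construct the reference chain from $U_0\sim\nu_0$. Given the past, draw an expert and write its prediction, multiplied by $\sqrt{\tau_k}$, as $m_k(U_k)+w_k/\sqrt\rho$. By unbiasedness, $w_k$ is conditionally centered. It satisfies $\|w_k\|^2\le\kappa$ and has conditional covariance $\rho\,\widetilde{\mathsf C}_k(U_k)$, where $\widetilde{\mathsf C}_k(u)=\tau_k\mathsf C_{N-k}(\sigma_{N-k}u)$.

With a fresh Brownian motion $B^k$, put
$$\Theta_s^k=sw_k+B_s^k\quad(0\le s\le1),\qquad U_{k+1}=r\big(U_k+\rho m_k(U_k)+\sqrt\rho\,\Theta_1^k\big).$$
Let $\Theta_t$, $0\le t\le N$, concatenate these increments. Let $\mathcal F_t$ be generated by $U_0$ and $\Theta$ up to time $t$; the labels are not observed. Set $\mu_t=\mathbb E[w_k\mid\mathcal F_t]$ for $k\le t<k+1$.

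By Lévy's characterization, $\beta_t=\Theta_t-\int_0^t\mu_s\,ds$ is an $\mathcal F_t$-Brownian motion. Thus
$$\Theta_1^k=G_k+E_k,\qquad G_k=\beta_{k+1}-\beta_k,\qquad E_k=\int_k^{k+1}\mu_t\,dt.$$

**Lemma B.1 (The remainder).** *On each step, $\mu$ is a martingale started at zero, and $E_k$ is the endpoint of such a martingale. Both martingales are continuous, with trace quadratic variation at most $\kappa^2$. Moreover,*
$$\mathbb E[\|E_k\|^2\mid\mathcal F_k]\le2\rho^2\|\widetilde{\mathsf C}_k(U_k)\|_F^2,\qquad\mathbb E[e^{\|E_k\|^2/(4\kappa^2)}\mid\mathcal F_k]\le3.\tag{12}$$

*Proof.* Condition on $\mathcal F_k$, and let $w_k$ take the values $w^l$ with probabilities $b_l$. The posterior weights at time $k+s$ are the normalized summands of
$$\mathcal Z_s=\sum_lb_l\exp\big(\langle w^l,\Theta_s^k\rangle-s\|w^l\|^2/2\big).$$
Itô's formula gives $d\mu_t=\operatorname{Cov}(w_k\mid\mathcal F_t)\,d\beta_t$, and this covariance has Frobenius norm at most $\kappa$. Since $\mu_k=0$, we have $E_k=\int_k^{k+1}(k+1-t)\,d\mu_t$. This proves the martingale claims. Integrating the tail bound (10) gives the exponential moment.

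Itô's formula also gives $\log\mathcal Z_1=\int_k^{k+1}\langle\mu_t,d\beta_t\rangle+\frac12\int_k^{k+1}\|\mu_t\|^2dt$. With $w'$ an independent copy of $w_k$,
$$\mathbb E\|E_k\|^2\le2\mathbb E\log\mathcal Z_1\le2(\mathbb E\mathcal Z_1-1)=2\big(\mathbb Ee^{\langle w_k,w'\rangle}-1\big)\le2\mathbb E\langle w_k,w'\rangle^2.$$
The last step uses centering and $e^x\le1+x+x^2$ for $|x|\le1$. The right side equals $2\|\operatorname{Cov}(w_k)\|_F^2$. ∎

### B.2 Auxiliary trajectories and domination

Choose
$$\lambda=\min\{\bar d,\;V\ell\sqrt{\bar d}/\mathcal B\},\qquad\gamma=\rho\lambda\le1,\qquad\omega=\kappa^2\ell\bar d/\lambda,\qquad K=\lfloor1/(\rho\bar d)\rfloor,$$
with $\lambda=\bar d$ if $\mathcal B=0$. Then
$$\kappa^2\ell\le\omega,\qquad\omega\ell\le\mathcal S^2,\qquad\lambda\rho^2\mathcal B^2\le\mathcal S^2,\qquad K\ge1/(2\rho\bar d).\tag{13}$$

For a target step $1\le n\le N$, put $n_0=\max\{0,n-K\}$. Use the correction rate $\gamma_k^n=\gamma$ for $k<n_0$, and $\gamma_k^n=1/(n-k)$ for $n_0\le k<n$. Define
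$$z_0^n=0,\qquad z_{k+1}^n=r\{(1-\gamma_k^n)z_k^n+E_k\},\qquad S_k^n=U_k-\sqrt\rho\,z_k^n,$$
$$\theta_k^n=\gamma_k^nz_k^n+\sqrt\rho\,\{m_k(U_k)-m_k(S_k^n)\}.$$
Write $z_k,\theta_k$ for the same construction with constant rate $\gamma$. Then $z_k^n=z_k$ for $k\le n_0$, and $\theta_k^n=\theta_k$ for $k<n_0$. Direct substitution gives
$$S_{k+1}^n=r\big\{S_k^n+\rho m_k(S_k^n)+\sqrt\rho\,(G_k+\theta_k^n)\big\},\qquad U_n=S_n^n+r\sqrt\rho\,E_{n-1}.$$

For $t<n$, let $\vartheta_t^n=\theta_{\lfloor t\rfloor}^n+\mu_t\mathbf 1_{\{t\ge n-1\}}$. The last display says that $(S_0^n,\dots,S_{n-1}^n,U_n)$ is the oracle chain driven by the increments of $\beta+\int\vartheta^n\,dt$. Define $\Lambda_0=0$ and
$$\Lambda_n=\sum_{k<n}\psi_k(S_k^n)+\int_0^n\langle\vartheta_t^n,d\beta_t\rangle+\frac12\int_0^n\|\vartheta_t^n\|^2dt.$$

**Lemma B.2 (Exact-time domination).** *For every $n\le N$ and Borel $f\ge0$,*
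$$\mathbb E[e^{-\Lambda_n}f(U_n)]\le\int f\,d\nu_n.\tag{14}$$

*Proof.* Set $\vartheta^n$ to zero once its energy $\int\|\vartheta^n\|^2dt$ reaches a level $a$. Girsanov's theorem makes the shifted process a Brownian motion under the corresponding exponential change of measure, and leaves the law of $U_0$ unchanged. Applying Lemma A.1 at each of the $n$ steps proves (14) with the left side restricted to paths of total energy below $a$. The energy is almost surely finite, so we may let $a\to\infty$. ∎

Let $T$ be the first $n\in\{0,\dots,N\}$ with $\Lambda_n>1$ or $U_n\notin\mathcal G_n$, and let $T=\infty$ if there is none. This is a stopping time, and (14) implies
$$\mathbb E[f(U_k);\,k<T]\le e\int_{\mathcal G_k}f\,d\nu_k\qquad(f\ge0).\tag{15}$$

### B.3 Controlling all target steps together

**Lemma B.3.** *Let $\Lambda^*=\max_{0\le n\le T\wedge N}\Lambda_n$. Then $\mathbb E[1\wedge\Lambda^*]\le C\mathcal S$.*

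*Proof.* **A high-probability event.** For each target $n$ and $n_0\le j<n$, write $x_j=z_j^n/(n-j)$. Let $\Omega$ be the event on which the following hold for all $n$ and all admissible $k$:

1. $\|z_k\|^2\le6\kappa^2\ell/\gamma$ and $\sup_t\|\mu_t\|^2\le6\kappa^2\ell$.
2. $2\sum_{j=n_0}^{k-1}\langle x_j,E_j\rangle\le\frac12\sum_{j=n_0}^{k-1}\|x_j\|^2+12\kappa^2\ell$ for $n_0\le k<n$.
3. $\sum_{j=n_0}^{n-2}\|E_j\|^2/(n-j-1)\le24\kappa^2\ell$.
4. $\int_{n_0}^n\langle\vartheta_t^n,d\beta_t\rangle\le\frac12\sqrt{\ell/\omega}\int_{n_0}^n\|\vartheta_t^n\|^2dt+3\sqrt{\omega\ell}$.

For item 1, use (10) with $x=3\ell$. Here $z_k$ is a combination of the $E_j$ whose deterministic coefficients have squared sum at most $1/\gamma$. For items 2 and 4, use (11) with $x=3\ell$, taking $a=1/(4\kappa^2)$ and $a=\sqrt{\ell/\omega}$ respectively.

For item 3, divide the sum by $4\kappa^2$. By (12) and conditional Jensen, its exponential has mean at most $3^{1+\log N}\le e^{3\ell}$. Markov's inequality bounds the failure probability by $e^{-3\ell}$. A union bound and (1) now give $\mathbb P(\Omega^c)\le7Ne^{-3\ell}\le7\rho$.

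**The final corrections.** For $n_0\le j\le n-2$, we have $x_{j+1}=r\{x_j+E_j/(n-j-1)\}$. Square, multiply by $n-j-1$, and sum. For $n_0\le k<n$, this gives
$$(n-k)\|x_k\|^2+\sum_{j=n_0}^{k-1}\|x_j\|^2\le\frac{\|z_{n_0}\|^2}{n-n_0}+2\sum_{j=n_0}^{k-1}\langle x_j,E_j\rangle+\sum_{j=n_0}^{k-1}\frac{\|E_j\|^2}{n-j-1}.$$
The first term on the right vanishes if $n_0=0$. Otherwise, on $\Omega$, it is at most $6\kappa^2\ell/(\gamma K)\le12\omega$. Items 2 and 3 therefore give
$$(n-k)\|x_k\|^2+\tfrac12\sum_{j=n_0}^{k-1}\|x_j\|^2\le48\omega.$$
Together with item 1 for $k<n_0$, this shows that on $\Omega$,
$$\sum_{j=n_0}^{n-1}\|x_j\|^2\le96\omega,\qquad\|U_k-S_k^n\|^2\le48\omega/\bar d\le R^{-2}\quad(k<n).\tag{16}$$
The last inequality holds because $\omega\le\mathcal S^2$ is small.

Suppose also that $n\le T$. Then $U_k\in\mathcal G_k$ for $k<n$, so Lemma A.3 applies. For $n_0\le k<n$,
$$\|\theta_k^n\|\le\{1+e(R^2+2)\rho K\}\|x_k\|\le C\|x_k\|.$$
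Hence $\int_{n_0}^n\|\vartheta_t^n\|^2dt\le C\omega$. By item 4 and (13),
$$\int_{n_0}^n\langle\vartheta_t^n,d\beta_t\rangle+\frac12\int_{n_0}^n\|\vartheta_t^n\|^2dt\le C\sqrt{\omega\ell}\le C\mathcal S.\tag{17}$$

**The shared corrections.** Define the $\mathcal F_k$-measurable vectors
$$\widetilde\theta_k=\theta_k\,\mathbf 1\{k<T,\ \rho\|z_k\|^2\le6\omega/\bar d\}.$$
On $\Omega$, they equal $\theta_k$ for $k<T$. Let $v_k=\mathbb E[\|z_k\|^2;\,k<T]$. Since $E_k$ is conditionally centered, (12) and (15) give
$$v_{k+1}\le(1-\gamma)v_k+2e\rho^2\,\mathbb E_{\nu_k}\|\widetilde{\mathsf C}_k\|_F^2.$$
Summing yields $\gamma\sum_{k<N}v_k\le2e\rho\mathcal B^2$. By (8), (9), (13), and (15),
$$\begin{aligned}\mathbb E\sum_{k<N}\|\widetilde\theta_k\|^2&\le2\gamma^2\sum_{k<N}v_k+\frac{C\omega}{\bar d}\,\rho\sum_{k<N}\mathbb E[s_k(U_k)^2;\,k<T]\\&\le C(\lambda\rho^2\mathcal B^2+\omega\ell)\le C\mathcal S^2.\end{aligned}\tag{18}$$

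**Combining the estimates.** On $\Omega$, equations (9), (16), and (17) imply
$$\Lambda^*\le C\rho^2\sum_{k<T\wedge N}\{d+s_k(U_k)^2\}+\max_{j\le N}\Big|\sum_{k<j}\langle\widetilde\theta_k,G_k\rangle\Big|+\frac12\sum_{k<N}\|\widetilde\theta_k\|^2+C\mathcal S.$$
The first term has mean at most $C\rho d\ell$, by (1), (8), and (15). Doob's inequality and (18) bound the means of the next two by $C\mathcal S$. Adding $\mathbb P(\Omega^c)$ proves the lemma. ∎

### B.4 Completion of the comparison

By Lemma B.3, (8), and (14),
$$\mathbb P(T\le N)\le\mathbb P(\Lambda^*>1)+\sum_{n=0}^N\mathbb P(\Lambda_n\le1,\,U_n\notin\mathcal G_n)\le C\mathcal S+e(N+1)e^{-8\ell}\le C\mathcal S.$$
For every Borel set $B$, (14) also gives
$$\mathbb P(U_N\in B)-\nu_N(B)\le\mathbb E(1-e^{-\Lambda_N})_+\le\mathbb P(T<N)+\mathbb E[1\wedge\Lambda^*]\le C\mathcal S.\tag{19}$$

Rescale and reindex $P_i,Q_i$ as in Appendix A, and assume the KL sum in (7) is finite. The densities $Q_k$ are positive. Let $\mathbb P'$ be the probability measure with density $\prod_{k<T\wedge N}(P_k/Q_k)(U_k,U_{k+1})$ relative to $\mathbb P$. The chain rule and (15) give
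$$\mathrm{KL}(\mathbb P\|\mathbb P')\le e\sum_k\mathbb E_{\nu_k}\mathrm{KL}(Q_k\|P_k).$$
On $\{T>N\}$, this density equals the unstopped product, under which $U$ follows the kernels $P_k$. The output law $q'$ of those kernels, started from $\nu_0$, therefore satisfies
$$q'(B)\ge\mathbb P'(U_N\in B,\,T>N)\ge\mathbb P(U_N\in B)-\mathbb P(T\le N)-\mathrm{TV}(\mathbb P,\mathbb P').$$
Apply Pinsker's inequality and (19). Changing the initial law to $\gamma^d$ adds at most $\mathcal I_N$, which proves (7). ∎

## C Ensemble error and expert geometry

**Proof of Theorem 3.1.** Fix a step and an input, and put $\zeta=\|a_\phi-a\|_1/2\in[0,1]$. For $s\ge0$, concavity of the logarithm gives $\log(1+\zeta^2(e^s-1))\ge\zeta^2s$. Consequently,
$$\sum_i\Delta_i\,\mathbb E_{p_i}[D_i^2\zeta^2]\le\Psi.\tag{20}$$
Write $h_l=\sqrt{\eta_i}\,y_\theta^l$, $\bar h=\sum_la^lh_l$, and $\mathcal E^2=\eta_i\sum_la^l\|y_\theta^l-\bar y^l\|^2$. Changing the weights from $a$ to $a_\phi$ moves mass $\zeta$ between experts. As in JGC's Proposition G.1, it follows that
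$$\sqrt{\eta_i}\,\|y_{\rm ens}-\bar y\|\le\mathcal E+\sqrt{\eta_i}\,D_i\zeta.$$
Minkowski's inequality and (20) give $\varepsilon_{\rm ens}\le\varepsilon_{\rm dec}+\sqrt\Psi\le2\mathcal L$.

Now let $P_i$ be the learned kernels. Let $Q_i$ use the router $a_\phi$ and the experts $y_\theta^l+\bar y-y_{\rm ens}$. This reference is unbiased, with the same spread and covariances as the learned system. Convexity of KL and (2) give
$$\mathrm{KL}(Q_i\|P_i)\le\tfrac12\Delta_i\|y_{\rm ens}-\bar y\|^2.$$
The last term in (7) is thus at most $\frac{\sqrt e}2\varepsilon_{\rm ens}\le\varepsilon_{\rm ens}$.

It remains to bound $\mathcal B$. We may assume $\rho V\le1$, since otherwise (5) is trivial. Every covariance of the $h_l$ has trace at most $V$, so (1) gives $\mathcal B\le V\sqrt{2\ell}$.

For the bound involving $\mathcal L$, observe that
$$\operatorname{Cov}_{a_\phi}(h)\preceq\operatorname{Cov}_a(h)+\sum_l(a_\phi^l-a^l)_+(h_l-\bar h)(h_l-\bar h)^\top.$$
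The last matrix has trace at most $\zeta\eta_iD_i^2\le\zeta D_i\sqrt{V\eta_i}$. Write $\Sigma=\Sigma_{N-i}$. The law of total covariance gives $\operatorname{Cov}_a(\sqrt{\eta_i}\,\bar y^l)\preceq\Sigma$. Therefore
$$\|\operatorname{Cov}_a(h)\|_F\le\min\{V,\,2\|\Sigma\|_F+2\mathcal E^2\}\le\min\{V,2\|\Sigma\|_F\}+\sqrt{2V}\,\mathcal E.$$
Separating the cases $\rho\|\Sigma\|_{\rm op}\le1$ and $\rho\|\Sigma\|_{\rm op}>1$, and using $\rho V\le1$, shows that
$$\min\{V,2\|\Sigma\|_F\}^2\le8\operatorname{tr}\{\Sigma^2(I+\rho\Sigma)^{-1}\}.$$
Lemma A.2, (20), and Minkowski's inequality now yield
$$\mathcal B\le\min\big\{V\sqrt{2\ell},\ \sqrt{8d\ell}+\sqrt{6V}\,\mathcal L\big\}.$$
Insert this in (6) and use $d+\ell\le2d\ell$:
$$(d+\ell)^{1/4}\sqrt{\ell V\mathcal B}\le2\ell\min\big\{Vd^{1/4},\ \sqrt{dV}+d^{1/4}V^{3/4}\sqrt{\mathcal L}\big\}.$$
Since $\sqrt{dV}$ and $d^{1/4}V^{3/4}$ are at most $d+V$, this proves (5). ∎

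**Proof of Corollary 3.2.** Let $b=\sqrt d+\sqrt{6\ell}$. After projection, $V\le4b^2\le8d+48\ell$. Projection is nonexpansive, so neither $D_i$ nor $\Psi$ increases.

The exact class noise prediction is $\bar\epsilon=\mathbb E[Z\mid X_i,J]$. Projection increases the distance to it by at most $(\|\bar\epsilon\|-b)_+$. Conditional Jensen and Gaussian concentration give
$$\mathbb E(\|\bar\epsilon\|-b)_+^2\le\mathbb E(\|Z\|-b)_+^2\le2e^{-3\ell}.$$
Thus $\varepsilon_{\rm dec}$ increases by at most $(2\rho Ne^{-3\ell})^{1/2}\le\sqrt2\,\rho$, and $\mathcal L$ increases by at most $\rho$. Apply Theorem 3.1. ∎

## D Lower bounds

Symbols in this appendix are local to it. We first construct unscaled data $Y^\circ$, observed through $O_t=tY^\circ+W_t$ for an independent Brownian motion $W$. Let $P_t$ be the law of $O_t$. In these coordinates, (2) becomes
$$o\mapsto o+\Delta\hat y+\sqrt\Delta\,Z,\qquad\Delta=\rho t.\tag{21}$$
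The norm of $Y^\circ$ will be constant. Its posterior is then the prior tilted by $e^{\langle o,y\rangle}$, regardless of $t$. Denote the posterior mean and covariance by $\mu(o)$ and $\Gamma(o)$, and put $\xi=Y^\circ-\mu(o)$.

### D.1 One block

Draw $\nu$ uniformly from $\{1,\dots,k\}$, and draw a list of $2^\nu$ independent uniform words in $\{\pm1\}^k$. Given this codebook, toss a fair coin $I$. If $I=0$, take $Y^\circ$ uniform on the cube. If $I=1$, take it uniform on the list.

Put $f(o)=\mathbb P(I=0\mid o)$. Differentiating the tilt gives
$$\nabla^2f=\mathbb E[(\mathbf 1_{\{I=0\}}-f)\xi\xi^\top\mid o],\qquad-\Gamma\preceq\nabla^2f\preceq\Gamma,\qquad\operatorname{tr}\Gamma\le k.\tag{22}$$
The next derivative is a fourth joint cumulant. In unit directions, its moment term is at most $2k^{3/2}$, because $\|\xi\|\le2\sqrt k$. Each of its three covariance products is at most $k^{3/2}$. Hence $\nabla^2f$ is $5k^{3/2}$-Lipschitz in operator norm.

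**Lemma D.1 (Active observations).** *There are universal $c_1\in(0,1]$ and $k_0$ such that, for $k\ge k_0$ and $t\in[1,2]$,*
$$\mathbb P\{\lambda_{\max}(\nabla^2f(O_t))\ge c_1k\}\ge\frac1{8k}.$$
*The probability includes the codebook. We call the block active on this event.*

*Proof.* Let $\imath(y,o)=\sum_{a=1}^k(y_ao_a-\log\cosh o_a)\le k\log2$. Relative to weight one for $I=0$, a listed word $y$ has posterior weight $2^{-\nu}e^{\imath(y,o)}$.

Condition on $I=1$. The transmitted word $Y^\circ$ is uniform, and $(Y^\circ,O_t)$ is independent of $\nu$. Both $\imath(Y^\circ,O_t)$ and $\|Y^\circ-\tanh O_t\|^2$ are sums of $k$ independent, identically distributed terms. The means of these terms are the mutual information and the MMSE of a binary Gaussian channel. They are bounded below on $[1,2]$, and the variances are bounded. By Chebyshev's inequality, there is $c_0\in(0,1)$ such that, for large $k$, both sums exceed $c_0k$ with probability at least $1/2$.

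Put $B=96/c_0$. On that event, for large $k$, exactly one value of $\nu$ places the transmitted word's weight in $[B,2B)$. This value has probability $1/k$. The other words are independent and uniform, so their total weight has conditional mean at most one. It is at most two with probability at least $1/2$. Including the coin, all these events hold with probability at least $1/(8k)$.

When they hold, $f\ge1/(2B+3)$, and the posterior mass away from the transmitted word is at most $3/B$. Hence
$$\operatorname{tr}\Gamma+\|\mu-Y^\circ\|^2\le12k/B=c_0k/8.$$
The posterior mean given $I=0$ is $\tanh o$. By (22),
$$\nabla^2f\succeq f\{(\tanh o-\mu)(\tanh o-\mu)^\top-\Gamma\}.$$
Since $\|\tanh o-\mu\|^2\ge c_0k/2-\|\mu-Y^\circ\|^2$, the largest eigenvalue is at least $3c_0k/\{8(2B+3)\}$. ∎

### D.2 A product of blocks

**Proposition D.2.** *Let $K=48\cdot512/c_1$, and let $c_2>0$ be a sufficiently small universal constant. Suppose $H\ge1$ and the integers $m,k$ satisfy*
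$$1\le m\le k,\qquad k\ge k_0,\qquad8Kmk\le d,\qquad\rho\le c_2m^2/k^4.$$
*Then there is an instance with the common properties stated in Theorem 3.3, such that $\mathcal L\le\sqrt K\,m$ and*
$$\mathrm{TV}(p_0,q_0)\ge\min\{m/(64k),\ 2\rho m^{3/2}k\}-\mathcal I_N.$$

*Proof.* **The test function.** Take $m$ independent blocks with independent codebooks, and set the remaining data coordinates to zero. Let $g_j=f_j-1/2$, a function of block $j$ only. Define
$$\Pi(o)=\prod_{j=1}^m\left(1+\frac{\mathrm i\,g_j(o)}{\sqrt m}\right),$$
and let $\Pi_{-j}$ omit factor $j$. These products have modulus at most $e^{1/8}$ and mean one under every $P_t$. Markov's inequality, applied to $e^{1/8}-\operatorname{Re}\Pi_{-j}$, gives $P_t(\operatorname{Re}\Pi_{-j}<1/2)\le1/4$.

Let $\mathcal A$ be the set on which some block $j$ is active and has $\operatorname{Re}\Pi_{-j}\ge1/2$. Fix $t\in[1,2]$, and shrink each block's activity event to probability exactly $1/(8k)$. Consider the disjoint cases in which exactly one of these events occurs. Averaging over codebooks and using independence gives
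$$\mathbb E\,P_t(\mathcal A)\ge\frac m{8k}\left(1-\frac18-\frac14\right)\ge\frac m{16k}.$$

Put $t_h=(1+\rho)^h$ and $n=\lfloor\log2/\log(1+\rho)\rfloor$. Then $n\le N$ and $1/2\le n\rho\le1$. We may fix the codebooks, and then shrink $\mathcal A$, so that
$$\sum_{h=0}^{n-1}P_{t_h}(\mathcal A)=\frac{nm}{16k}.\tag{23}$$
Both shrinkings are possible because the observations have densities.

**The experts.** For $o\in\mathcal A$, take the first qualifying block $j$. Choose measurably a unit vector $v(o)$ in that block with $v^\top\nabla^2f_j(o)v\ge c_1k$. At times $t_0,\dots,t_{n-1}$, use the experts
$$\hat y^\pm(o)=\mu(o)\pm\sqrt{Kmk}\;v(o)\mathbf 1_{\mathcal A}(o),$$
each with probability $1/2$. At earlier times, both equal $\mu$. This system is unbiased, and its spread is at most $8Kmk\le d$.

**The gain in one step.** Fix $t=t_h$ with $0\le h<n$, so that $\rho\le\Delta\le2\rho$. Put $z=o+\Delta\mu(o)$ and $\widetilde g_j(\cdot)=\mathbb Eg_j(\cdot+\sqrt\Delta Z)$. Let $\widetilde\Pi$ and $\widetilde\Pi_{-j}$ be the corresponding products. Independence across blocks gives $\widetilde\Pi(\cdot)=\mathbb E\Pi(\cdot+\sqrt\Delta Z)$.

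Suppose block $j$ of $z'$ lies within $\Delta\max\{2\sqrt k,\sqrt{Kmk}\}$ of block $j$ of $z$. For small $c_2$, block $j$ of $z'+\sqrt\Delta Z$ then has mean distance at most $4\sqrt{\Delta k}$ from that of $o$. The Lipschitz bound gives
$$\|\nabla^2\widetilde g_j(z')-\nabla^2f_j(o)\|_{\rm op}\le20k^2\sqrt\Delta\le c_1m/2.\tag{24}$$

The current observation is sufficient for the observation history, so $f_j(O_t)$ is a martingale. Therefore $g_j(o)=\mathbb E[\widetilde g_j(z+\Delta\xi)\mid o]$. Expand around $z$; the linear term has mean zero. With $\Gamma_j$ the covariance of block $j$, (22) and (24) give
$$|g_j(o)-\widetilde g_j(z)|\le\tfrac12\Delta^2(\operatorname{tr}\Gamma_j^2+mk).$$
Replacing the factors one at a time yields
$$|\widetilde\Pi(z)-\Pi(o)|\le\frac{4\rho^2}{\sqrt m}(\operatorname{tr}\Gamma^2+m^2k)\le\frac14,$$
where we used $\operatorname{tr}\Gamma^2\le mk^2$. The same estimate holds with factor $j$ omitted.

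For $o\in\mathcal A$ and its chosen block $j$, it follows that $\operatorname{Re}\widetilde\Pi_{-j}(z)\ge1/4$. Also, (24) and $m\le k$ give
$$\frac12\sum_\pm\widetilde g_j\big(z\pm\Delta\sqrt{Kmk}\,v\big)-\widetilde g_j(z)\ge\frac{c_1K}4\Delta^2mk^2.$$
Only factor $j$ is affected by the choice of expert. Hence the next state $o'$ in (21) satisfies
$$\mathbb E[\operatorname{Im}\Pi(o')\mid o]-\operatorname{Im}\Pi(o)\ge\frac{\rho^2}{\sqrt m}\left\{\frac{c_1K}{16}mk^2\mathbf 1_{\mathcal A}(o)-4\operatorname{tr}\Gamma(o)^2-4m^2k\right\}.\tag{25}$$

**Accumulation.** For $t\le2$, we have $\rho t\|\Gamma\|_{\rm op}\le2\rho k\le1$. Lemma A.2 applied to $Y^\circ$, whose MMSE is at most $mk$, gives
$$\sum_{h<n}\rho t_h\,\mathbb E_{P_{t_h}}\operatorname{tr}\Gamma^2\le2mk.\tag{26}$$
Here the sum may include all negative $h$.

Let $Q_h$ be the law of the routed chain at time $t_h$, started from $Q_0=P_{t_0}$. Put $\epsilon_*=\max_{0\le h\le n}\mathrm{TV}(Q_h,P_{t_h})$. If $\epsilon_*\le m/(32k)$, then (23) and (26) imply
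$$\sum_{h=0}^{n-1}Q_h(\mathcal A)\ge\frac{nm}{32k},\qquad\sum_{h=0}^{n-1}\mathbb E_{Q_h}\operatorname{tr}\Gamma^2\le\frac{2mk}\rho+n\epsilon_*mk^2\le5nm^2k.$$
Summing (25) then gives
$$\mathbb E_{Q_n}\operatorname{Im}\Pi\ge n\rho^2m^{3/2}k\left(\frac{c_1K}{512}-24\right)\ge12\rho m^{3/2}k.$$
The mean under $P_{t_n}$ is zero, and $|\Pi|\le e^{1/8}$. In all cases, therefore,
$$\epsilon_*\ge\min\{m/(32k),\ 4\rho m^{3/2}k\}.\tag{27}$$

**Placement on the given grid.** Let $h_*$ attain $\epsilon_*$. Set $Y=aY^\circ$ with $a^2\eta_0=t_{h_*}$, and scale the experts likewise. The final $h_*$ sampling steps are then exactly the first $h_*$ steps analyzed above.

All earlier steps are oracle steps. By Lemma A.1, (26), and $\sum_{h<0}\rho t_h=1$, their total TV error is at most
$$\frac{\rho^2}2\sum_{h<0}\mathbb E_{P_{t_h}}\big[t_h\operatorname{tr}\Gamma+t_h^2\operatorname{tr}\Gamma^2\big]\le\tfrac32\rho mk.$$
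Thus $\mathrm{TV}(p_0,q_0)\ge\epsilon_*-\frac32\rho mk-\mathcal I_N$. For $c_2\le1/96$, (27) proves the stated lower bound. Extending the same sum to $h<n$ bounds the averaged sampler's error by $\mathcal I_N+3\rho mk\le\mathcal I_N+\rho d$.

Take the class label $J$ to be a fair coin independent of $Y$. Then $\Psi=0$, and (23) gives
$$\mathcal L^2\le\rho Kmk\cdot\frac{nm}{16k}\le Km^2.$$
Finally, $\|Y\|^2\le d/\eta_0$. Convexity of KL, the Gaussian KL formula, and Pinsker's inequality give
$$\mathcal I_N\le\tfrac12\sqrt{\eta_N\mathbb E\|Y\|^2+d\eta_N^2/2}\le\sqrt d\,(e^{-H/2}+\eta_N).\qquad∎$$

### D.3 Completion of the lower bounds

For Theorem 3.3(a), choose
$$m=k=\left\lfloor\min\left\{\sqrt{d/(8K)},\ \rho^{-2/5}\right\}\right\rfloor.$$
Then $\rho k^2\le\rho^{1/5}$, so Proposition D.2 applies when $d_0$ is large and $\rho_0$ is small. It gives the lower bound
$$\min\{1/64,\,2\rho k^{5/2}\}-\mathcal I_N\ge c\min\{1,\rho d^{5/4}\}-\mathcal I_N.$$

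For part (b), choose
$$m=\max\big\{1,\lfloor\mathcal L_0/\sqrt{16K}\rfloor\big\},\qquad k=\lfloor d/(8Km)\rfloor.$$
For large $d$, we have $m\le k$, $k\ge k_0$, $m\asymp\mathcal L_0$, and $mk\asymp d$. The condition $\rho\le\rho_0d^{-4}$ implies the step restriction in Proposition D.2. It also makes $2\rho m^{3/2}k\asymp\rho d\sqrt{\mathcal L_0}$ the smaller term in the minimum. This proves Theorem 3.3. ∎
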